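\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pb}{\overline{\Phi}}

\begin{document}
\title[Large deviations in the Rosenblatt limit theorem]{Cram\'er-type large deviations in the Rosenblatt limit theorem for Gaussian random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Integrals of a function $G$ of Hermite rank two of a homogeneous isotropic Gaussian field on $\R^d$, with positive covariance regularly varying of index $-\alpha$, $0<\alpha<d/2$, have a Rosenblatt-type limit. This weak convergence is strengthened to asymptotic equivalence of upper tail probabilities, the second Hermite coefficient being taken positive. For Borel $G$ of polynomial growth of order $q<2d/\alpha$, an exact asymptotic formula is proved for all large deviations up to a small constant times the volume. It involves a Cram\'er series and a Fredholm determinant. It identifies the zone in which the Rosenblatt approximation, normalized by the leading Karhunen-Lo\`eve eigenvalue, has vanishing relative error. If $G$ only has a moment of order $r>d/(d-\alpha)$, which allows infinite variance, the same approximation holds in a logarithmic zone, whose best constant is found. The thresholds $2d/\alpha$ and $d/(d-\alpha)$ are optimal.
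\end{abstract}

\maketitle

\noindent\textit{Keywords.} Cram\'er series; Fredholm determinant; Hermite rank; large deviations; non-central limit theorems; Rosenblatt-type distribution.

\medskip

\noindent\textit{AMS subject classifications.} 60F10; 60F05; 60G15; 60G60.

\section{Introduction}

This paper determines, up to a factor tending to one as $T\to\infty$, upper tail probabilities of the random integral
\begin{equation}
S_T(G)=\frac1{d_T}\int_{D(T)}G(Y(\x))\,d\x,\qquad d_T=T^{d-\alpha}\mathcal L(T).\label{ST}
\end{equation}
Here $D\subset\R^d$, $d\ge1$, is any bounded Borel set of positive Lebesgue measure $|D|$, and $D(T)=\{T\x:\x\in D\}$. We write $N$ for a standard normal variable, $\varphi$ and $\Pb$ for its density and tail, and $H_j$ for the Hermite polynomials. For a function $F$ on $\R$, $\|F\|_r$ is the $L^r$ norm of $F(N)$. Two conditions are in force throughout.

\medskip

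\noindent\textbf{Condition A1.} The field $Y$ is measurable, mean-square continuous, centered and Gaussian, with $\E Y(\x)Y(\y)=B(\|\x-\y\|)$, $B(0)=1$, and
\[
B(s)=s^{-\alpha}\mathcal L(s),\quad s>0,\qquad 0<\alpha<d/2,
\]
where $\mathcal L$ is positive and varies slowly at infinity.

\medskip

\noindent\textbf{Condition H.} The Borel function $G$ has $\|G\|_r<\infty$ for some $r>1$, and its coefficients $C_j=\E G(N)H_j(N)$ satisfy $C_0=C_1=0$, $C_2=2$.

\medskip

Any function of Hermite rank two is brought to this form by centering and scaling. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the operator $\K$ on $L^2(D)$ with kernel $\|\x-\y\|^{-\alpha}$. The Rosenblatt-type distribution is the law of
\[
S_\infty=\sum_{j\ge1}\lambda_j(\eta_j^2-1),
\]
with independent standard normal $\eta_j$. Leonenko, Ruiz-Medina and Taqqu \cite[Theorem 2]{LRT} proved that $S_T(G)\to S_\infty$ in distribution if $\|G\|_2<\infty$, $D$ is a regular domain, and $\mathcal L$ satisfies a domination condition. Results of this kind go back to \cite{Ros,T75,DM,T79}.

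The closest quantitative results known to us are in \cite{ALO,ALOV}. Under further spectral assumptions they give a Kolmogorov distance $o(T^{-\varkappa})$, where $\varkappa$ is below $\alpha(d-2\alpha)/(3(d-\alpha))$. Such a bound gives the order of $P(S_T(G)>z)$ only for $z$ up to about $2\lambda_1\varkappa\log T$. Functions of infinite variance with regularly varying tails were treated by Sly and Heyde \cite{SH}, for Gaussian sequences and weak convergence; the threshold $1/(1-\alpha)$ for $d=1$ comes from their work. Large deviations of quadratic functionals with bounded spectral density are studied in \cite{BrD,BGL}. Logarithmic asymptotics governed by a shift of the whole field, which is also the mechanism here, appear in \cite{BD} for lattice free fields.

We prove counterparts, for the Rosenblatt limit, of the theorems of Cram\'er \cite{Cr}, Bahadur and Ranga Rao \cite{BR}, and Rubin and Sethuraman \cite{RS}. Let $\widehat S_T(G)$ be (\ref{ST}) with $d_T$ replaced by the largest Karhunen-Lo\`eve eigenvalue of $Y$ on $D(T)$, divided by $\lambda_1$. The two normalizations are asymptotically equivalent.

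If $|G(y)|\le C(1+|y|)^q$ with $q<2d/\alpha$, Theorem \ref{main} gives an asymptotic equivalent of $P(S_T(G)>z)$ whenever $z\to\infty$ and $z\le a/B(T)$, for a small constant $a$. This range reaches deviations of the integral of order $T^d$. No continuity of $G$ is required. If $k$ is the first index above two with $C_k\ne0$, it follows that
\begin{equation}
P(\widehat S_T(G)>z)\big/P(S_\infty>z)\longrightarrow1\label{ratio}
\end{equation}
for $z=o(B(T)^{-(k-2)/k})$, and that this fails at the order $B(T)^{-(k-2)/k}$. If only $\|G\|_r<\infty$ with $r>d/(d-\alpha)$, Theorem \ref{mom} gives (\ref{ratio}) for $z\le K\log T$, for every $K<2\lambda_1(r(d-\alpha)-d)$. Since $d/(d-\alpha)<2$, this contains the weak convergence proved in \cite{LRT}. The bounds on $q$, $r$ and $K$ are optimal for every field satisfying Condition A1. We do not treat the cases of equality in these bounds, the lower tail, or deviations beyond $a/B(T)$.

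The method is that of Laplace for Gaussian integrals (see \cite{ER}), with two dominating points. Our functional need not be smooth, so Taylor's formula is replaced by a Hermite expansion around each point. Its remainder must be controlled in $L^p$ for $p$ up to a small multiple of $1/B(T)$. We do this by sampling the field on a lattice whose mesh depends on $p$.

The paper is organized as follows. Section \ref{s2} treats the quadratic case and states the moment inequality. Section \ref{s3} contains the large deviation theorem, and Section \ref{s4} the theorem under moment conditions. Appendices A and B hold the deferred proofs. The letters $c,C$ stand for positive constants that may change from line to line. Integrals with no indicated domain are over $D$.

\section{Karhunen-Lo\`eve eigenvalues and auxiliary results}\label{s2}

Put $\eps=B(T)^{1/2}$ and $X(\x)=Y(T\x)$, so that $S_T(G)=\eps^{-2}\int G(X)$. The covariance operator of $X$ on $L^2(D)$ is $\eps^2\K_T$, where $\K_T$ has kernel $B(T\|\x-\y\|)/B(T)$. Denote the eigenvalues of $\K_T$ by $\lambda_{1,T}\ge\lambda_{2,T}\ge\cdots$. Then
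\[
\widehat S_T(G)=(\lambda_1/\lambda_{1,T})S_T(G).
\]
The index $T=\infty$ will refer to $\K$. All these kernels are strictly positive. By Jentzsch's theorem, $\lambda_{1,T}$ is simple and has a positive normalized eigenfunction $\phi_T$. We write $\phi=\phi_\infty$.

\begin{lemma}\label{ker}
For $\alpha<\beta<d/2$ and large $T$,
\begin{equation}
\E X(\x)X(\y)\le C\eps^2\|\x-\y\|^{-\beta},\qquad \x,\y\in D.\label{potter}
\end{equation}
Moreover, $\K_T\to\K$ in Hilbert-Schmidt norm and in the norm of operators from $L^2(D)$ to $L^\infty(D)$, and $\phi_T\to\phi$ in $L^\infty(D)$.
\end{lemma}

\begin{proof}
The function $s^\beta B(s)$ is locally bounded and regularly varying with positive index. Its supremum over $s\le T\operatorname{diam}D$ is therefore $O(T^\beta B(T))$ \cite[Theorem 1.5.3]{BGT}, which gives (\ref{potter}). By dominated convergence, $B(T\|\x\|)/B(T)\to\|\x\|^{-\alpha}$ in $L^2$ of the ball of radius $\operatorname{diam}D$. Both operator convergences follow. As $\lambda_1$ is simple, $\phi_T\to\phi$ in $L^2(D)$, and $\phi_T=\K_T\phi_T/\lambda_{1,T}$ then converges in $L^\infty(D)$.
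\end{proof}

For a non-negative Hilbert-Schmidt operator $\M$ with decreasing eigenvalues $\lambda_j(\M)$, set
\[
\Xi(\M)=\sum_j\lambda_j(\M)(\eta_j^2-1),\qquad {\det}_2(I-\M)=\prod_j(1-\lambda_j(\M))e^{\lambda_j(\M)}.
\]
The second quantity is the regularized Fredholm determinant. If $V$ is a centered Gaussian element of $L^2(D)$ with covariance $\M$, its Karhunen-Lo\`eve expansion shows that $\int(V^2-\E V^2)$ has the law of $\Xi(\M)$. By the Hoffman-Wielandt inequality, $\Xi$ is continuous from the Hilbert-Schmidt norm to $L^2$. For $s\ge0$ with $2s\lambda_1(\M)<1$,
\begin{equation}
\E e^{s\Xi(\M)}={\det}_2(I-2s\M)^{-1/2}\le\exp\frac{s^2\|\M\|_{HS}^2}{1-2s\lambda_1(\M)}.\label{mgf}
\end{equation}

The next lemma is the form of Laplace's method that we use.

\begin{lemma}\label{lap}
Let $b\to\infty$ along a sequence, and let $\psi=\psi_b:\R\to[0,1]$ be measurable. Suppose that, for some $\delta>0$ and some random variable $W$,
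\begin{gather}
\psi(v)\le Ce^{-(1+\delta)(b^2-v^2)/2},\qquad -3b/4\le v\le b,\label{L1}\\
\psi(b+s/b)\to P(W>-s)\quad\text{for almost every }s.\label{L2}
\end{gather}
Then
\[
\int_{b/2}^\infty\psi\varphi\,dv\sim\E e^W\,\Pb(b),\qquad \int_{-3b/4}^{3b/4}\psi\varphi\,dv=o(\Pb(b)).
\]
\end{lemma}

\begin{proof}
The first integral equals
\[
\frac{\varphi(b)}b\int_{-b^2/2}^\infty e^{-s-s^2/(2b^2)}\psi(b+s/b)\,ds.
\]
The integrand is at most $e^{-s}$ for $s\ge0$. For $s<0$ it is at most $Ce^{-\delta|s|/2}$, by (\ref{L1}) and $b^2-(b+s/b)^2\ge|s|$. Hence the integral tends to $\int_\R e^{-s}P(W>-s)\,ds=\E e^W$. For $|v|\le3b/4$, (\ref{L1}) gives $\psi(v)\varphi(v)\le C\varphi(b)e^{-7\delta b^2/32}$.
\end{proof}

For $G=H_2$, relation (\ref{ratio}) holds on the whole line. The tail formula (\ref{zol}) is of the type found by Zolotarev \cite{Z}.

\begin{proposition}\label{quad}
Let $A_0=e^{-1/2}\prod_{j\ge2}[(1-\lambda_j/\lambda_1)e^{\lambda_j/\lambda_1}]^{-1/2}$. Then
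\begin{equation}
P(S_\infty>z)\sim2A_0\Pb\big(\sqrt{z/\lambda_1}\big),\qquad z\to\infty,\label{zol}
\end{equation}
and $P(\widehat S_T(H_2)>z)/P(S_\infty>z)\to1$ uniformly in $z\in\R$, as $T\to\infty$.
\end{proposition}

\begin{proof}
The variable $\widehat S_T(H_2)/\lambda_1$ has the law of $\eta_1^2+2W_T$, where
\[
2W_T=-1+\sum_{j\ge2}(\lambda_{j,T}/\lambda_{1,T})(\eta_j^2-1).
\]
By Lemma \ref{ker}, $W_T\to W_\infty$ in $L^2$. The law of $S_\infty$ is continuous and unbounded above, so the ratio converges uniformly for $z$ bounded above.

Since $\lambda_2<\lambda_1$, (\ref{mgf}) gives $\E e^{(1+\delta)W_T}\le C$ for some $\delta>0$ and all large $T$. Along any sequence $T,z\to\infty$, with $T=\infty$ allowed, Lemma \ref{lap} thus applies to $b^2=z/\lambda_1$ and the even function $\psi(v)=P(2W_T>b^2-v^2)$. It gives $P(\eta_1^2+2W_T>b^2)\sim2\E e^{W_\infty}\Pb(b)$, and $\E e^{W_\infty}=A_0$.
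\end{proof}

We now state the moment inequality. Fix $0<\beta<d/2$. Let $V$ be a measurable centered Gaussian field on $D$ with unit variances and
\[
|\E V(\x)V(\y)|\le\omega\|\x-\y\|^{-\beta}.
\]
Let $F_\x(y)$ be jointly Borel, with $\E F_\x(N)H_j(N)=0$ for $j=0,1,2$. Write
\[
I(F)=\int F_\x(V(\x))\,d\x,\qquad [F]_r=\sup_\x\|F_\x\|_r.
\]

\begin{proposition}\label{ineq}
Let $p\ge2$ be an even integer and $\tau=p\omega$.
\begin{itemize}
\item[(i)] If $1<\rho\le2$, $0<\mu\le1$ and $\tau\mu^{-\beta/d}\le c$, then
\[
\|I(F)\|_p\le C\big(\tau(\tau\mu^{-\beta/d})^{1/2}[F]_\rho+\mu^{1/2}[F]_{2\rho}+\mu[F]_\infty\big).
\]
\item[(ii)] Let $|F_\x(y)|\le(1+|y|)^q$ with $q>0$, let $2<\gamma<d/\beta$ with $2\gamma\ne q$, and put $\kappa=(d-2\beta)/(4(d+\beta))$. If $\tau\le c$, then
\[
\|I(F)\|_p\le C\big(\tau^{1+\kappa}+p^{q/2}\omega^\gamma\big).
\]
\end{itemize}
The constants depend only on $D,\beta,\rho,q,\gamma$.
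\end{proposition}

The proof is in Appendix A. Related bounds for fixed $p$ are due to Taqqu \cite{T77} and to Bardet and Surgailis \cite{BS}. Here the dependence on $p$ is essential.

\section{Large deviations of the random integral $S_T$}\label{s3}

Consider the entire function
\[
g(y)=\E G(y+N)=\E\big[G(N)e^{yN-y^2/2}\big]=y^2+\sum_{j\ge3}\frac{C_j}{j!}y^j.
\]
Adding a function $u$ to $X$ moves the mean of $S_T(G)$ to $\eps^{-2}\int g(u)$. The Lagrange equations for the shift of least Cameron-Martin norm with a given mean are
\begin{equation}
u=\theta\K_T[g'(u)],\qquad\int g(u)=t^2.\label{EL}
\end{equation}
We solve them by bifurcation from a simple eigenvalue, as in \cite{CR}. Minimality of the solutions will not be needed.

\begin{lemma}\label{branch}
There are $t_0,T_0>0$ such that, for $T_0\le T\le\infty$ and $|t|\le t_0$, (\ref{EL}) has a solution $u=tw_T(t)$, $\theta=\theta_T(t)$ with the following properties. The pair $(w_T,\theta_T)\in L^\infty(D)\times\R$ is analytic in $t$, equals $(\phi_T,1/(2\lambda_{1,T}))+O(t)$, and converges to $(w_\infty,\theta_\infty)$ uniformly in $t$. The function
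\begin{equation}
J_T(t)=\frac\theta2\int u\,g'(u)\label{J}
\end{equation}
satisfies $J_T'(t)=2t\theta_T(t)$. If $k\ge3$ and $C_j=0$ for $3\le j<k$, then
\begin{equation}
J_T(t)=\frac1{2\lambda_{1,T}}\Big(t^2-\frac{C_k}{k!}t^k\int\phi_T^k+O(|t|^{k+1})\Big).\label{series}
\end{equation}
The error terms are uniform in $T$.
\end{lemma}

\begin{proof}
With $\K'$ ranging over the bounded operators on $L^\infty(D)$, the map
\[
(\K',t,w,\theta)\mapsto\Big(w-\theta\K'[g'(tw)/t],\ \int g(tw)/t^2-1\Big)
\]
is analytic, also at $t=0$. It vanishes at $(\K,0,\phi,1/(2\lambda_1))$, where its derivative in $(w,\theta)$ is
\[
(\dot w,\dot\theta)\mapsto\big(\dot w-\K\dot w/\lambda_1-2\lambda_1\dot\theta\phi,\ 2\langle\phi,\dot w\rangle\big).
\]
This is a bijection of $L^2(D)\times\R$, because $\lambda_1$ is a simple eigenvalue of a compact self-adjoint operator. It is also a bijection of $L^\infty(D)\times\R$, because $\K$ maps $L^2(D)$ into $L^\infty(D)$. The implicit function theorem gives a locally unique solution, analytic in $(\K',t)$. Taking $\K'=\K_T$ and using Lemma \ref{ker} proves the assertions on $(w_T,\theta_T)$.

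Put $f=\theta g'(u)$. Then $u=\K_Tf$ and $2J_T=\langle f,\K_Tf\rangle$, so
\[
J_T'=\langle f,\partial_tu\rangle=\theta\,\partial_t\!\int g(u)=2t\theta.
\]
Pairing the equation for $w$ with $\phi_T$ gives
\[
\langle w,\phi_T\rangle=\theta\lambda_{1,T}\Big(2\langle w,\phi_T\rangle+\frac{C_kt^{k-2}}{(k-1)!}\int\phi_T^k+O(|t|^{k-1})\Big).
\]
Here $\langle w,\phi_T\rangle=1+O(t)$. Solving for $\theta$ and integrating $2t\theta$ yields (\ref{series}).
\end{proof}

The Taylor series of $J_T$ plays the role of the Cram\'er series. For $t\neq0$ put $h=u/\sqrt{2J_T(t)}$, and keep the notation $f=\theta g'(u)$. By Lemma \ref{branch}, in $L^\infty(D)$,
\begin{equation}
h=\operatorname{sgn}(t)\lambda_{1,T}^{1/2}\phi_T+O(t),\qquad
\frac f{\sqrt{2J_T(t)}}=\operatorname{sgn}(t)\lambda_{1,T}^{-1/2}\phi_T+O(t).\label{hf}
\end{equation}
The operator $\K_T-h\otimes h$ is non-negative, by the Cauchy-Schwarz inequality for $\langle\cdot,\K_T\cdot\rangle$. With $u,\theta,h$ taken at $T=\infty$, define
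\begin{equation}
\begin{split}
\M(t)&=\tfrac12\sqrt{g''(u)}\,(\K-h\otimes h)\sqrt{g''(u)},\\
A(t)&=\exp\Big(-\frac\theta2\int g''(u)h^2\Big)\,{\det}_2\big(I-2\theta\M(t)\big)^{-1/2},
\end{split}\label{A}
\end{equation}
where the square roots act by multiplication. At $t=0$ we take $h=\lambda_1^{1/2}\phi$. After decreasing $t_0$, the function $A$ is positive and continuous on $[-t_0,t_0]$, and $A(0)=A_0$.

\begin{theorem}\label{main}
Assume \textbf{Conditions A1} and \textbf{H}, and let $|G(y)|\le C(1+|y|)^q$ for some $q>2$. Fix $0<\nu<2(d-\alpha)/(q-2)$.
\begin{itemize}
\item[(i)] There is $a>0$ such that
\begin{equation}
P(S_T(G)>z)\sim\sum_{t=\pm\sqrt{zB(T)}}A(t)\,\Pb\Big(\sqrt{2J_T(t)/B(T)}\Big)\label{cramer}
\end{equation}
whenever $T\to\infty$, $z\to\infty$ and $z\le\min\{a/B(T),T^\nu\}$.

\item[(ii)] Suppose that $C_j\ne0$ for some $j\ge3$, and let $k$ be the least such index. Put
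\[
\Lambda=\frac{C_k}{2\lambda_1k!}\Big(\int\phi^k\Big)z^{k/2}B(T)^{k/2-1}.
\]
For every $K>0$, uniformly in $0\le z\le\min\{KB(T)^{-(k-2)/k},T^\nu\}$,
\[
\frac{P(\widehat S_T(G)>z)}{P(S_\infty>z)}=o(1)+\begin{cases}\cosh\Lambda,&k\text{ odd},\\ \exp\Lambda,&k\text{ even}.\end{cases}
\]

\item[(iii)] If $q<2d/\alpha$, the restriction $z\le T^\nu$ can be dropped in (i) and (ii). If $q>2d/\alpha$ and $2(d-\alpha)/(q-2)<\nu'<\alpha$, then (\ref{cramer}) fails at $z=T^{\nu'}$ for $G(y)=c_q(|y|^q-\E|N|^q)$, where $c_q>0$ is fixed by $C_2=2$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Choose $2<\gamma<d/\alpha$ with $2\gamma\ne q$ and
\begin{equation}
\nu(q/2-1)<\alpha(\gamma-1),\label{gam}
\end{equation}
and then $\alpha<\beta<d/\gamma$. Fix $\delta>0$ with $\lambda_2<(1-8\delta)\lambda_1$. The number $a\le t_0^2$ will be decreased finitely many times, and the constants $C$ do not depend on it. It suffices to consider sequences along which $zB(T)$ converges. In Steps 1--3 we fix one sign in $t=\pm\eps\sqrt z$, write $t_*$ for the limit of $t$, and let $u,\theta,f,h,J$ correspond to $(T,t)$.

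\medskip

\noindent\emph{Step 1: conditioning.} Put
\[
b=\frac{\sqrt{2J}}\eps,\qquad\zeta=\frac{\langle f,X\rangle}{\eps\sqrt{2J}},\qquad Z=X-\eps\zeta h.
\]
Then $b\asymp|t|/\eps=\sqrt z$ and $u=\eps bh$. Since $\K_Tf=u$ and $\langle f,u\rangle=2J$, the variable $\zeta$ is standard normal and independent of $Z$, and
\begin{equation}
\int g'(u)Z=0.\label{orth}
\end{equation}
The field $Z$ has covariance operator $\eps^2(\K_T-h\otimes h)$ and variance function $\sigma^2=1-\eps^2h^2$.

Let $g_\sigma(y)=\E G(y+\sigma N)$. This function is smooth in $(y,\sigma)$, its derivative in $\sigma^2$ is $g_\sigma''/2$, and $\E G(y+\sigma N)H_j(N)=\sigma^jg_\sigma^{(j)}(y)$. For $-b\le v\le2b$ write $u_v=\eps vh=(v/b)u$. Given $\zeta=v$, the variable $S_T(G)$ is distributed as
\[
\eps^{-2}\int G(u_v+Z)=m(v)+L(v)+Q(v)+R(v),
\]
where
\begin{gather*}
m(v)=\eps^{-2}\int g(u_v),\qquad L(v)=\eps^{-2}\int g_\sigma'(u_v)Z,\\
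Q(v)=\eps^{-2}\int\Big(g_\sigma(u_v)-g(u_v)+\tfrac12g_\sigma''(u_v)(Z^2-\sigma^2)\Big).
\end{gather*}
The remainder is $R(v)=\eps^{-2}I(F)$, where $V=Z/\sigma$ and $F_\x$ is the function $y\mapsto G(u_v(\x)+\sigma(\x)y)$ minus its Hermite components of orders $0,1,2$.

\medskip

\noindent\emph{Step 2: the four terms.} We have $m(0)=m'(0)=0$, $m(b)=z$ and $m'(b)=b/\theta$. Moreover,
\[
m''(v)=\int g''(u_v)h^2\in[2(1-\delta)\lambda_1,\,2(1+\delta)\lambda_1]
\]
for small $a$ and large $T$, by (\ref{hf}). Consequently,
\begin{equation}
m(b+s/b)-z=s/\theta+O(s^2/b^2)\label{m1}
\end{equation}
for fixed $s$, and
\begin{equation}
z-m(v)\ge(1-4\delta)\lambda_1(b^2-v^2),\qquad-3b/4\le v\le b.\label{m2}
\end{equation}
For $v\ge0$, (\ref{m2}) follows by integrating $m'(v)\ge2(1-\delta)\lambda_1v$. For $v<0$ it follows from $z\ge(1-\delta)\lambda_1b^2$, $m(v)\le(1+\delta)\lambda_1v^2$ and $b^2+v^2\le4(b^2-v^2)$.

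The variable $L(v)$ is centered Gaussian. By (\ref{orth}), its weight $g'_\sigma(u_v)$ may be replaced by $g_\sigma'(u_v)-(v/b)g'(u)$. The function $s\mapsto g'(su)-sg'(u)$ vanishes at $s=1$, and its derivative is $O(t^2)$ on $[-1,2]$. The new weight is therefore $O(\eps^2+t^2|1-v/b|)$, and
\begin{equation}
\|L(v)\|_2\le C(\eps+\sqrt a\,|b-v|).\label{Lb}
\end{equation}

Next, $Q(v)$ has the law of
\begin{equation}
-\frac12\int g''(u_v)h^2+O(\eps^2)+\Xi(\M_v),\label{Qb}
\end{equation}
where the error is deterministic and
\[
\M_v=\tfrac12\sqrt{g_\sigma''(u_v)}\,(\K_T-h\otimes h)\sqrt{g_\sigma''(u_v)}.
\]
This operator is within $C\sqrt a+o(1)$ of $\K-\lambda_1\phi\otimes\phi$ in Hilbert-Schmidt norm. Hence $\lambda_1(\M_v)\le(1-8\delta)\lambda_1$ for small $a$ and large $T$, and (\ref{mgf}) gives
\begin{equation}
\E\exp\frac{Q(v)}{2(1-7\delta)\lambda_1}\le C.\label{Qe}
\end{equation}

Finally, $|F_\x(y)|\le C(1+|y|)^q$. By (\ref{potter}) and the boundedness of $h$, Proposition \ref{ineq}(ii) applies with $\omega=C\eps^2$. For even $p\le b^2+2$ we have $p\eps^2\le Ca$ and $p\le CT^\nu$. Thus, by (\ref{gam}), uniformly in such $p$ and in $v$,
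\begin{equation}
\|R(v)\|_p\le Cp\big((p\eps^2)^\kappa+p^{q/2-1}\eps^{2\gamma-2}\big)\le Cp\,(a^\kappa+o(1)).\label{Rb}
\end{equation}

\medskip

\noindent\emph{Step 3: the contribution of one point.} We apply Lemma \ref{lap} to
\[
\psi(v)=P\Big(\eps^{-2}\int G(\eps vh+Z)>z\Big).
\]
At $v=b+s/b$, both $L(v)$ and $R(v)$ tend to zero in $L^2$, by (\ref{Lb}) and the first inequality in (\ref{Rb}). By (\ref{Qb}) and Lemmas \ref{ker} and \ref{branch}, $\theta Q(v)$ converges in law to
\[
W=-\frac\theta2\int g''(u)h^2+\theta\,\Xi(\M(t_*)),
\]
where in this display $u,\theta,h$ correspond to $(\infty,t_*)$. With (\ref{m1}), this proves (\ref{L2}). By (\ref{mgf}), $\E e^W=A(t_*)$.

To prove (\ref{L1}), let $-3b/4\le v\le b$ and $\xi=b^2-v^2$. We may assume $\xi\ge1$. By (\ref{m2}),
\[
\psi(v)\le P(L(v)>\delta\lambda_1\xi)+P(R(v)>\delta\lambda_1\xi)+P(Q(v)>(1-6\delta)\lambda_1\xi).
\]
Let $a$ be small and $T$ large. Since $(b-v)^2\le7\xi$, (\ref{Lb}) bounds the first term by $e^{-\xi}$. The second term is also at most $e^{-\xi}$, by Markov's inequality and (\ref{Rb}) with the even $p\in[\xi,\xi+2)$. The third is at most $Ce^{-(1+\delta)\xi/2}$, by (\ref{Qe}). Lemma \ref{lap} now gives
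\begin{equation}
\begin{split}
P(S_T(G)>z,\ \zeta>b/2)&\sim A(t)\Pb(b),\\
P(S_T(G)>z,\ |\zeta|\le3b/4)&=o(\Pb(b)).
\end{split}\label{one}
\end{equation}

\medskip

\noindent\emph{Step 4: the two points.} Write $\zeta_\pm,b_\pm$ for the objects attached to the two signs of $t$. By (\ref{hf}), $\zeta_++\zeta_-$ has variance at most $Ca$. For small $a$, the event $\Omega_1=\{|\zeta_++\zeta_-|>b_+/8\}$ therefore has probability at most $e^{-b_+^2}$, and $b_-\le5b_+/4$ by Lemma \ref{branch}. Outside $\Omega_1$, the two events $\{\zeta_\pm>b_\pm/2\}$ are disjoint, and if neither occurs then $|\zeta_+|\le3b_+/4$. Hence
\begin{multline*}
\Big|P(S_T(G)>z)-\sum_\pm P(S_T(G)>z,\ \zeta_\pm>b_\pm/2)\Big|\\
\le P(\Omega_1)+P(S_T(G)>z,\ |\zeta_+|\le3b_+/4),
\end{multline*}
and (\ref{cramer}) follows from (\ref{one}).

\medskip

(ii) Proposition \ref{ineq}(ii) with $p=2$ gives $\|S_T(G-H_2)\|_2\to0$. With Proposition \ref{quad}, this settles bounded $z$. If $z\to\infty$, apply (i) at the level $z\lambda_{1,T}/\lambda_1$, with a slightly larger $\nu$. Then $t\to0$ and $|t|^k/\eps^2$ stays bounded, so (\ref{series}) gives
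\[
J_T(t)/\eps^2=z/(2\lambda_1)-(\operatorname{sgn}t)^k\Lambda+o(1).
\]
Since $A(t)\to A_0$, dividing (\ref{cramer}) by (\ref{zol}) proves the claim.

\medskip

(iii) If $q<2d/\alpha$, we can take $\nu>\alpha$, which proves the first assertion.

For the second, cover $D(T)$ by $O(T^d)$ unit balls. One of them, with center $\x_T$, meets $D(T)$ in measure at least $c$. Put $U(\x)=\ell B(\|\x-\x_T\|)$ with $\ell=C(zd_T)^{1/q}$, where $C$ is so large that $c_q\int_{D(T)}U^q\ge zd_T$. We have
\[
|U+Y|^q+|U-Y|^q\ge2(U^2+Y^2)^{q/2}\ge2U^q+2|Y|^q.
\]
So, when $S_T(G)>0$, the functional (\ref{ST}) exceeds $z$ for at least one of the fields $U\pm Y$. Each of them has density $\exp(\ell Y(\x_T)-\ell^2/2)$ with respect to the law of $Y$. The Cauchy-Schwarz inequality gives
\[
P(S_T(G)>z)\ge\tfrac14P(S_T(G)>0)^2e^{-\ell^2}\ge ce^{-\ell^2}.
\]
At $z=T^{\nu'}$ we have $\ell^2=o(z)$, whereas the right side of (\ref{cramer}) is $\exp(-(1+o(1))z/(2\lambda_1))$.
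\end{proof}

Taking $z=s/B(T)$ gives the asymptotics at volume order.

\begin{corollary}\label{vol}
Under \textbf{Conditions A1} and \textbf{H}, let $|G(y)|\le C(1+|y|)^q$ with $q<2d/\alpha$. For every sufficiently small fixed $s>0$, as $T\to\infty$,
\[
P\Big(\int_{D(T)}G(Y(\x))\,d\x>sT^d\Big)\sim\sum_{t=\pm\sqrt s}A(t)\sqrt{\frac{B(T)}{4\pi J_\infty(t)}}\;e^{-J_T(t)/B(T)}.
\]
\end{corollary}

\begin{remark}
With $S_T$ in place of $\widehat S_T$, the right side in Theorem \ref{main}(ii) is multiplied by $\exp\{z(\lambda_1^{-1}-\lambda_{1,T}^{-1})/2\}$, by the same proof. Thus $d_T$ can be kept exactly when $z(\lambda_{1,T}-\lambda_1)\to0$.
\end{remark}

\subsubsection*{Example}
The sojourn measure $|\{\x\in D(T):|Y(\x)|>\ell\}|$, $\ell>0$, corresponds to
\[
G(y)=\frac{1_{\{|y|>\ell\}}-2\Pb(\ell)}{\ell\varphi(\ell)}.
\]
This function is bounded, so Corollary \ref{vol} applies for all $\alpha<d/2$. Its odd coefficients vanish, $C_4=2(\ell^2-3)$ and $C_6=2(\ell^4-10\ell^2+15)$. The exact zone of (\ref{ratio}) is therefore $z=o(B(T)^{-1/2})$, except at $\ell=\sqrt3$, where it widens to $z=o(B(T)^{-2/3})$.

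\section{The Rosenblatt approximation under moment conditions}\label{s4}

We now drop all pointwise bounds on $G$. The following lemma, proved in Appendix B, isolates the effect of its large values.

\begin{lemma}\label{trunc}
\begin{itemize}
\item[(i)] Let $\|F\|_r<\infty$ and $\E F(N)H_j(N)=0$ for $j\le2$. Let $d-\alpha\le\vartheta<d$ and $r\vartheta>d$. For each small $\delta>0$ there is $\delta_1\in(0,\delta)$ such that, with $M=T^{\vartheta-2\delta}$,
\[
\Big\|\int_{D(T)}(F1_{\{|F|\le M\}})(Y(\x))\,d\x\Big\|_p=O(T^{\vartheta-\delta_1})\quad\text{for every }1\le p<\infty.
\]
\item[(ii)] Let $r'>1$ and $G_{r'}(y)=c\,(e^{y^2/(2r')}-\E e^{N^2/(2r')})$, with $c>0$ fixed by $C_2=2$. If $\max\{d-\alpha,d/r'\}<\vartheta<d$, then
\[
P\big(d_TS_T(G_{r'})>T^\vartheta\big)\ge T^{d-r'\vartheta-o(1)}.
\]
\end{itemize}
\end{lemma}

\begin{theorem}\label{mom}
Assume \textbf{Condition A1}. Let $r>1$ and $\chi=r(d-\alpha)-d$.
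\begin{itemize}
\item[(i)] Let $\chi>0$ and $0<K<2\lambda_1\chi$. If $G$ satisfies \textbf{Condition H} and $\|G\|_r<\infty$, then
\[
\lim_{T\to\infty}\ \sup_{z\le K\log T}\Big|\frac{P(\widehat S_T(G)>z)}{P(S_\infty>z)}-1\Big|=0.
\]
In particular, $S_T(G)\to S_\infty$ in distribution.
\item[(ii)] If $\chi>0$ and $K>2\lambda_1\chi$, there is such a $G$ for which the ratio at $z=K\log T$ tends to infinity.
\item[(iii)] If $\chi<0$, there is such a $G$ for which $S_T(G)$ converges in distribution along no sequence $T\to\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Apply Lemma \ref{trunc}(i) to $F=G-H_2$ and $\vartheta=d-\alpha$. The part of the integral where $|F|>M$ has $L^1$ norm at most $CT^dM^{1-r}$. We use Markov's inequality of order one for this part, and of high order for the other. For large $T$ it gives
\[
P(|S_T(F)|>T^{-\delta_1/2})\le T^{-\chi+2r\delta}.
\]
By (\ref{zol}), $P(S_\infty>K\log T)=T^{-K/(2\lambda_1)+o(1)}$, which is of larger order when $\delta$ is small. Also, $P(S_\infty>z+s)/P(S_\infty>z)\to1$ as $s\to0$, uniformly in $z$, by (\ref{zol}) and continuity. The claim now follows from Proposition \ref{quad}.

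\medskip

(ii) Take $r'>r$ and $\vartheta\in(d-\alpha,d)$ with $r'\vartheta-d<K/(2\lambda_1)$. Then $\|G_{r'}\|_r<\infty$, and $T^\vartheta/d_T$ grows faster than $\log T$. Lemma \ref{trunc}(ii) and (\ref{zol}) give the result.

\medskip

(iii) Take $r<r'<d/(d-\alpha)$ and $G=G_{r'}$. Lemma \ref{trunc}(ii), with $\vartheta$ close to $d/r'$, shows that the positive part of $S_T(G)$ has mean tending to infinity. So does the negative part, since $\E S_T(G)=0$.

On the other hand, $S_T(G)$ is a convex functional of $Y$, and Gaussian measures are log-concave \cite{Bo}. The distribution function $\Psi_T$ of $S_T(G)$ is therefore log-concave. Along a tight sequence there is $z_0>0$ with $\Psi_T(z_0)\ge2/3$ and $\Psi_T(-z_0)\le1/3$. Log-concavity then gives $\Psi_T(-(2j+1)z_0)\le2^{-j}$ for all $j\ge0$. This bounds the mean of the negative part, a contradiction.
\end{proof}

\section{Appendices}

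\section*{Appendix A}

Two known inequalities are used. The first is a Gaussian form of the Brascamp-Lieb inequality \cite[Theorem 1(i)]{CDP}. If $X_1,\dots,X_m$ are jointly Gaussian standard variables whose covariance matrix is at most $\rho$ times the identity, then
\begin{equation}
\E\prod_i|F_i(X_i)|\le\prod_i\|F_i\|_\rho.\label{BL}
\end{equation}
With $s_i=\sum_{j\ne i}|\E X_iX_j|$, one can always take $\rho=1+\max_is_i$, since
\begin{equation}
\Big|\sum_{i\ne j}y_iy_j\E X_iX_j\Big|\le\sum_is_iy_i^2.\label{dd}
\end{equation}
The second is Nelson's inequality \cite{N}. The operators $P_sF(y)=\E F(sy+\sqrt{1-s^2}N)$, which multiply the $j$th Hermite coefficient by $s^j$, satisfy $\|P_{\sqrt{\rho-1}}F\|_2\le\|F\|_\rho$ for $1<\rho\le2$.

\begin{lemma}\label{prod}
Let $1<\rho\le2$ and $\max_is_i\le\rho-1$. If $\|F_i\|_\rho<\infty$ and $\E F_i(N)H_j(N)=0$ for $0\le j<n_i$, then
\[
\Big|\E\prod_iF_i(X_i)\Big|\le\prod_i\Big(\frac{s_i}{\rho-1}\Big)^{n_i/2}\|F_i\|_\rho.
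\]
\end{lemma}

\begin{proof}
The product is integrable by (\ref{BL}). A variable with $s_i=0$ is independent of the others and factors out, so let all $s_i>0$. By (\ref{dd}), the covariance matrix minus $\operatorname{diag}(1-s_i)$ lies between $0$ and $2\operatorname{diag}(s_i)$. We may thus write
\[
X_i=\sqrt{s_i}\,X_i'+\sqrt{1-s_i}\,\eta_i,
\]
where the $X_i'$ are jointly Gaussian standard variables, independent of the $\eta_i$, with covariance at most twice the identity. Integrate out the $\eta_i$ and apply (\ref{BL}) to the $X_i'$. This gives the bound $\prod_i\|P_{\sqrt{s_i}}F_i\|_2$. Now use $P_{\sqrt{s_i}}=P_{\sqrt{s_i/(\rho-1)}}P_{\sqrt{\rho-1}}$ and Nelson's inequality.
\end{proof}

We also need a truncation that preserves orthogonality. Fix bounded functions $e_0,e_1,e_2$ with $\E e_i(N)H_j(N)=1_{\{i=j\}}$ for $i,j\le2$; suitable quadratic polynomials restricted to $[-1,1]$ will do. If $F$ is orthogonal to $H_0,H_1,H_2$ and $\mathcal E$ is a Borel set, then so is
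\begin{equation}
F^{\mathcal E}=F1_{\mathcal E}+\sum_{j=0}^2\E\big[F(N)H_j(N)1_{\{N\notin\mathcal E\}}\big]e_j.\label{cut}
\end{equation}

\subsection*{Proof of Proposition \ref{ineq}}

(i) Put $n=p/\mu$. The integral $I(F)$ is the average of $n^{-1}\sum_{\x\in\Gamma}F_\x(V(\x))$ over the sets $\Gamma=D\cap n^{-1/d}(\mathbf o+\mathbb Z^d)$, $\mathbf o\in[0,1)^d$. By Minkowski's inequality it suffices to bound these sums uniformly in $\Gamma$.

We have $\#\Gamma\le Cn$, and the $j$th nearest lattice point to a given one is at distance at least $c(j/n)^{1/d}$. Let $\mathcal W$ be the matrix on $\Gamma$ with entries $\|\x-\y\|^{-\beta}1_{\{\x\ne\y\}}$. Since $2\beta<d$, its row sums and its Hilbert-Schmidt norm are at most $Cn$. Also, for any $m\le p$ distinct points $\x_i\in\Gamma$,
\begin{equation}
s_i=\sum_{j\ne i}|\E V(\x_i)V(\x_j)|\le C\omega\sum_{j\le p}(n/j)^{\beta/d}\le s_*:=C\tau\mu^{-\beta/d}.\label{sstar}
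\end{equation}
We choose $c$ in the hypothesis so that $s_*\le\rho-1$.

Expand the $p$th moment of the sum according to the partition of $\{1,\dots,p\}$ into blocks of equal points. Consider a partition with $m$ blocks, of which the first $j$ are singletons. In Lemma \ref{prod}, a singleton contributes at most $Cs_is_*^{1/2}[F]_\rho$, and a block of size $l\ge2$ at most $[F]_\infty^{l-2}[F]_{2\rho}^2$. We claim that
\begin{equation}
\sum_{\x_1,\dots,\x_m}\prod_{i\le j}s_i\le\omega^j\sum_\iota\ \sum_{\x_1,\dots,\x_m}\prod_{i\le j}\mathcal W(\x_i,\x_{\iota(i)})\le\tau^j(Cn)^m.\label{graph}
\end{equation}
Here $\iota$ ranges over the at most $p^j$ maps $\{1,\dots,j\}\to\{1,\dots,m\}$ without fixed points. To see the last inequality, allow the points to coincide and draw the arrows $i\to\iota(i)$. Sum successively over vertices with no incoming arrow, each at a cost of at most $Cn$. What remains is a union of disjoint cycles. A cycle of length $l\ge2$ gives $\operatorname{Tr}\mathcal W^l\le\|\mathcal W\|_{HS}^l\le(Cn)^l$. This proves (\ref{graph}).

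The $p$th moment of the normalized sum is therefore at most the sum, over partitions $\mathcal P$, of $\prod_{\mathcal B\in\mathcal P}a_{\#\mathcal B}$, where
\[
a_1=C\tau s_*^{1/2}[F]_\rho,\qquad a_l=Cn^{1-l}[F]_\infty^{l-2}[F]_{2\rho}^2,\quad l\ge2.
\]
This sum is $p!$ times the coefficient of $y^p$ in $\exp(\sum_la_ly^l/l!)$. Hence, for every $\Delta>0$,
\begin{equation}
\sum_{\mathcal P}\prod_{\mathcal B\in\mathcal P}a_{\#\mathcal B}\le\Delta^p\exp\Big(\sum_{l\ge1}\frac{a_l}{l!}\Big(\frac p\Delta\Big)^l\Big).\label{bell}
\end{equation}
For $\Delta=a_1+\mu^{1/2}[F]_{2\rho}+\mu[F]_\infty$, the exponent is at most
\[
p\,a_1/\Delta+Cp\,\mu[F]_{2\rho}^2\Delta^{-2}e^{\mu[F]_\infty/\Delta}\le Cp.
\]
This proves (i).

\medskip

(ii) Let $\ell_0^2$ be a large constant times $\log(1/\tau)$, and apply (\ref{cut}) with $\mathcal E=[-\ell_0,\ell_0]$. The sum in (\ref{cut}) is uniformly $O(\tau^2)$, and $[F^{\mathcal E}]_\infty\le C\ell_0^q$. Use (i) with $\rho=2$ and $\mu=\tau^{2+4\kappa}$, for which $\tau\mu^{-\beta/d}=\tau^{4\kappa}$. We obtain
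\[
\|I(F^{\mathcal E})\|_p\le C\tau^{1+2\kappa}\ell_0^q\le C\tau^{1+\kappa}.
\]

It remains to bound $\int|V|^q1_{\{|V|>\ell_0\}}$. For $\ell\ge\ell_0$ let $\mathcal V_\ell=|\{\x\in D:|V(\x)|>\ell\}|$. Fix $\gamma<\gamma_1<d/\beta$ and repeat the lattice expansion for $\mathcal V_\ell$, with $\mu=(\tau/\ell^2)^{\gamma_1}$. Now $s_*$ in (\ref{sstar}) need not be small, and we use (\ref{BL}) with $\rho=1+s_*$ instead of Lemma \ref{prod}. As $P(|N|>\ell)\le e^{-\ell^2/2}$, the weights become
\[
a_l=Cn^{1-l}\pi_\ell,\quad l\ge1,\qquad\pi_\ell=\exp\big(-\ell^2/(2+2s_*)\big).
\]
Taking $\Delta=\pi_\ell+\mu$ in (\ref{bell}) gives $\|\mathcal V_\ell\|_p\le C(\pi_\ell+\mu)$. By the choice of $\ell_0$,
\[
\pi_\ell\le e^{-\ell^2/4}+\exp\big(-c(\ell^2/\tau)^{1-\gamma_1\beta/d}\big)\le C\mu.
\]
Minkowski's inequality also gives $\|\mathcal V_\ell\|_p\le|D|e^{-\ell^2/(2p)}$. A weighted geometric mean of the two bounds is
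\[
\|\mathcal V_\ell\|_p\le C(\tau/\ell^2)^\gamma e^{-c\ell^2/p}.
\]
Multiplying by $(2\ell)^q$ and summing over $\ell=2^j\ell_0$, $j\ge0$, gives at most $C\tau^\gamma(1+p^{q/2-\gamma})$. Since $\gamma>2>1+\kappa$, this proves (ii). \qed

\section*{Appendix B}

\subsection*{Proof of Lemma \ref{trunc}}

(i) Let $r_1=\min\{r,2\}$. Since $1<d/\vartheta<r_1$, we can choose $r_0\in(d/\vartheta,r_1)$. Put $\rho=r_1/r_0\in(1,r_1)$. For small $\delta$ we have $M^{r_0}\ge T^d$.

Apply (\ref{cut}) with $\mathcal E=\{|F|\le M\}$. By H\"older's inequality, the sum in (\ref{cut}) is at most
\[
CM^{1-r_0}\E\big[|F(N)|^{r_0}(1+N^2)\big]\le CMT^{-d},
\]
so its integral over $D(T)$ is $O(M)$. Furthermore,
\[
\|F^{\mathcal E}\|_{r_1}\le C,\qquad\|F^{\mathcal E}\|_\infty\le CM,\qquad\|F^{\mathcal E}\|_{2\rho}^2\le CM^{2-r_0}\le CM^2T^{-d}.
\]
Use Proposition \ref{ineq}(i) for $V=X$ and a fixed even $p$. Take $\mu=T^{\delta-d}$, $\omega=C\eps^2$, and $\beta\in(\alpha,d/2)$ with $\beta(d-\delta)<\alpha d$. Then $\tau\mu^{-\beta/d}=O(T^{-4\delta_1})$ for some $\delta_1\in(0,\delta)$ that does not depend on $p$. Hence
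\[
T^d\|I(F^{\mathcal E})\|_p=O(d_TT^{-2\delta_1}+T^\delta M)=O(T^{\vartheta-\delta_1}).
\]

\medskip

(ii) Apply (i) to $F=G_{r'}-H_2$, with $d/\vartheta<r<r'$. By hypercontractivity, $S_T(H_2)$ is bounded in every $L^p$. Therefore $d_TS_T(G_{r'})$ differs from
\[
U_T=\int_{D(T)}(F1_{\{|F|>M\}})(Y(\x))\,d\x
\]
by at most $T^\vartheta$, outside an event whose probability decays faster than every power of $T$. Since $F(y)\ge ce^{y^2/(2r')}-C$, for large $T$ the integrand of $U_T$ is non-negative and at least $ce^{Y^2/(2r')}-2M$.

Partition $\R^d$ into congruent cubes so small that $B(\|\x-\y\|)\ge1-\delta$ within each. Only $O(T^d)$ of them meet $D(T)$, so at least $cT^d$ meet it in measure at least $c$. Among these intersections, select greedily $n\asymp T^{d(1-\delta)}$ sets at mutual distances at least $T^\delta$. The averages of $Y$ over the selected sets have variances at least $1-\delta$. Let $N_1,\dots,N_n$ be the standardized averages. Their correlations tend to zero uniformly.

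Put $\ell^2=2r'(\vartheta+\delta)(1-\delta)^{-1}\log T$. If some $N_i$ exceeds $\ell$, Jensen's inequality on the corresponding set gives $U_T\ge cT^{\vartheta+\delta}>2T^\vartheta$. By (\ref{BL}),
\[
P(N_i>\ell,\ N_j>\ell)\le\Pb(\ell)^2T^{o(1)},\qquad i\ne j.
\]
Moreover, $n\Pb(\ell)$ decays like a power of $T$, because $r'\vartheta>d$. Bonferroni's inequality now yields
\[
P(U_T>2T^\vartheta)\ge\tfrac12n\Pb(\ell)\ge T^{d-r'\vartheta-C\delta},
\]
with $C$ independent of $\delta$. As $\delta$ can be arbitrarily small, the proof is complete. \qed

\end{document}
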